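# Sharp Moduli of Monotonicity for Löwner Operators and an Application to Symmetric Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

Let $g$ be any nondecreasing function on an open interval, let $m_g(u)$ be the infimum of its increments over subintervals of length $u$, and let $G$ be its Löwner operator on a Euclidean Jordan algebra with the trace inner product. We prove that
$$\langle x-y,G(x)-G(y)\rangle\ \ge\ \frac{(1-\tau)^2}{\tau}\sum_k|h_k|\,m_g(\tau|h_k|),\qquad 0<\tau<1,$$
where the $h_k$ are the eigenvalues of $x-y$. For every $\tau$, the constant is the best one valid in all ranks. This follows from an inequality for convex moduli, which also recovers the Kong–Tunçel–Xiu theorem on monotone, strictly monotone and strongly monotone Löwner operators. In nonassociative algebras, we show that monotonicity of order $p\ge2$ always passes from $g$ to $G$ with the same constant if and only if $p=2$ or $p\ge3$. We also give versions for nonseparable spectral operators, and rank-free lower bounds for Mangasarian C-functions with uniformly increasing generators.

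*Key words:* Löwner operator, Euclidean Jordan algebra, modulus of monotonicity, trace inequality, C-function

*MSC subject classification:* Primary: 47H05, 17C20; secondary: 15A42, 90C33

## 1. Introduction.

A scalar function $g:(a,b)\to\mathbb R$ acts on a Euclidean Jordan algebra $\mathcal J$ of rank $r$ through the spectral decomposition. An element $x=\sum_i\lambda_ic_i$ with eigenvalues in $(a,b)$ is sent to
$$G(x):=\sum_{i=1}^r g(\lambda_i)c_i .$$
The map $G$ is the *Löwner operator* of $g$. Its behavior with respect to the cone order was determined by Löwner [13] for matrices and by Korányi [11] for Jordan algebras. Complementarity problems call for another kind of monotonicity, namely lower bounds on $\langle x-y,G(x)-G(y)\rangle$.

In 2007, Kong, Tunçel and Xiu [9, Theorem 9] proved, for locally Lipschitz $g$, that $G$ is monotone, strictly monotone, or strongly monotone with modulus $\mu$ exactly when $g$ is. They used this to carry Mangasarian's NCP-functions [14] over to symmetric cones. For real symmetric matrices, the equivalences for monotonicity and strict monotonicity hold even for nonseparable spectral operators, with no regularity assumption. This goes back to Hill [8], and a complete proof was given in 2026 by Voss, Martin, Ghiba, d'Agostino and Neff [16]. Between strict and strong monotonicity, however, these equivalences give no estimate. For $g(t)=t-\sin t$, for example, they say only that the inner product is positive when $x\ne y$.

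Some estimates are known in matrix analysis. Ricard [15] proved that $\operatorname{tr}(x-y)(x^{p-1}-y^{p-1})\ge\operatorname{tr}|x-y|^p$ for positive semidefinite matrices and $p\ge2$. Dinh, Ho, Le and Vo [5] obtained the analogue for nonnegative operator convex functions vanishing at zero. Very recently, Kumar and Meka [12, Theorem 9] proved a trace inequality for functions $\psi$ with convex second derivative (see Lemma 8(b) below); Heinävaara [7] had met the same condition when comparing free and classical convolutions. For matrices, the Kumar–Meka inequality at once converts a scalar bound $(s-t)(g(s)-g(t))\ge\psi(s-t)$ into $\langle x-y,G(x)-G(y)\rangle\ge\operatorname{tr}\psi(x-y)$ for such $\psi$. But a function of this class on $\mathbb R$ is either quadratic or grows at least cubically in one direction. So no nonzero $\psi\ge0$ is available if $g$ has at most linear growth and is not strongly monotone.

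Our aim is an estimate that covers every nondecreasing $g$ and does not depend on the rank. Put
$$m_g(u):=\inf\{g(s)-g(t): s,t\in(a,b),\ s-t=u\},\qquad 0\le u<b-a,$$
and let $h_1,\dots,h_r$ be the eigenvalues of $x-y$. If $x$ and $y$ share a Jordan frame, the inner product is clearly at least $\sum_k|h_k|m_g(|h_k|)$. In general this fails, even up to a constant factor. We prove that
$$\langle x-y,G(x)-G(y)\rangle\ge\frac{(1-\tau)^2}{\tau}\sum_{k=1}^r|h_k|\,m_g(\tau|h_k|),\qquad0<\tau<1, \tag{1}$$
and that for no $\tau$ does a larger constant work in all ranks. In particular, $\sum_k|h_k|m_g(\tau|h_k|)$ is a lower bound for all $g$ and all ranks exactly when
$$\tau\le\tau_*:=\frac{3-\sqrt5}{2}.$$
Inequality (1) comes from a finer one. If $g(s)-g(t)\ge\omega(s-t)$ for $s\ge t$, where $\omega\ge0$ is convex and $\omega(0)=0$, then
$$\langle x-y,G(x)-G(y)\rangle\ge2\sum_{k=1}^r\int_0^{|h_k|}\omega(u)\,du. \tag{2}$$
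For $\omega(u)=\mu u$ this is the strong monotonicity result of [9], with the same $\mu$.

We also ask when the right side of (2) can be raised to $\sum_k|h_k|\omega(|h_k|)$ in a nonassociative algebra. For $\omega(u)=u^{p-1}$, $p\ge 2$, this is possible for all $g$ exactly when $p=2$ or $p\ge3$. For spectral operators on arbitrary permutation invariant domains, we characterize all convex $\omega$ for which it is possible, and we prove (2) for every convex $\omega$ with $1/2$ in place of $2$. The sufficiency halves of these two characterizations rest on the Kumar–Meka inequality. The other results, including (1) and (2), do not.

Section 2 collects the background. Section 3 proves (1) and (2) and their optimality. Section 4 treats spectral operators and transfer without loss, and Section 5 applies the estimates to Mangasarian C-functions.

Throughout, $K$ is the cone of squares of $\mathcal J$, $e$ is the identity, and $x\succeq_Ky$ means $x-y\in K$. We write $t_+:=\max\{t,0\}$, $|I|$ for the length of an interval, and $\mathcal S^n$ for the real symmetric $n\times n$ matrices. Apart from $G$ and $\Theta$, a Löwner operator carries the same symbol as its scalar function, as in $x_+$, $|x|$ and $\psi(x)$. Finally, $\|x\|_p:=(\operatorname{tr}|x|^p)^{1/p}$ and $\|x\|:=\|x\|_2$.

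## 2. Preliminaries.

We refer to [6] for Euclidean Jordan algebras. Each $x\in\mathcal J$ can be written as $\sum_{i=1}^r\lambda_ic_i$ with a Jordan frame $\{c_1,\dots,c_r\}$, and $\operatorname{tr}x=\sum_i\lambda_i$. The elements with all eigenvalues in $(a,b)$ form the set $\mathcal J(a,b)$.

We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. It satisfies $\langle x\circ y,z\rangle=\langle x,y\circ z\rangle$, and $K$ is self-dual for it. Any other associative inner product is a positive multiple of this one on each simple ideal, so our bounds for Löwner operators apply to it ideal by ideal. With $L(v)z:=v\circ z$, the quadratic representation $Q(v):=2L(v)^2-L(v^2)$ maps $K$ into $K$ (by [6, Proposition III.2.2] and continuity).

For a pair $x,y\in\mathcal J$ we always use the notation
$$x=\sum_{i=1}^r\lambda_ic_i,\qquad y=\sum_{j=1}^r\sigma_jd_j,\qquad w_{ij}:=\langle c_i,d_j\rangle,$$
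where $\{c_i\}$ and $\{d_j\}$ are Jordan frames. The matrix $(w_{ij})$ is doubly stochastic. Hence, for $x'=\sum_i\lambda_i'c_i$ and $y'=\sum_j\sigma_j'd_j$,
$$\langle x-y,x'-y'\rangle=\sum_{i,j}w_{ij}(\lambda_i-\sigma_j)(\lambda_i'-\sigma_j'). \tag{3}$$
Expanding and using associativity of the inner product also gives
$$\operatorname{tr}(x-y)^k=\sum_{i,j}w_{ij}(\lambda_i-\sigma_j)^k,\qquad k=0,1,2,3. \tag{4}$$

Let $g$ be nondecreasing and let $\gamma$ be an indefinite integral of $g$. The associated *Bregman distance* is
$$D_g(x,y):=\operatorname{tr}\gamma(x)-\operatorname{tr}\gamma(y)-\langle G(y),x-y\rangle=\sum_{i,j}w_{ij}\int_{\sigma_j}^{\lambda_i}\big(g(s)-g(\sigma_j)\big)\,ds. \tag{5}$$
The last expression shows that $D_g\ge0$. This is the usual proof of Klein's inequality; see [3].

**Lemma 1** *If $g:\mathbb R\to\mathbb R$ is nondecreasing and $z,v\in\mathcal J$, then*
$$\operatorname{tr}\gamma(z+v)-\operatorname{tr}\gamma(z)=\int_0^1\langle G(z+uv),v\rangle\,du .$$

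**Proof.** Since $D_g\ge0$, the function $u\mapsto\operatorname{tr}\gamma(z+uv)$ has at each $u\in\mathbb R$ a supporting line of slope $\langle G(z+uv),v\rangle$. It is therefore convex, and it is an integral of these slopes. □

For $t\in\mathbb R$, let $E_x(t):=\sum_{\lambda_i>t}c_i$. This idempotent is nonincreasing in $t$ with respect to $\succeq_K$, it is a Borel function of $(x,t)$, and $E_x(t+\rho)=E_{x-\rho e}(t)$. Since $\int_{-N}^\infty E_x(t)\,dt=x+Ne$ for large $N$, we have
$$\int_{\mathbb R}\big(E_x(t)-E_y(t)\big)\,dt=x-y. \tag{6}$$

**Definition 2** *A* convex modulus *is a convex function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. We put*
$$\Omega(t):=\int_0^t\omega(u)\,du\quad(t\ge0),\qquad\phi_\omega(t):=|t|\,\omega(|t|)\quad(t\in\mathbb R).$$
*A function $g$ on a set $S\subseteq\mathbb R$* has modulus $\omega$ *if $g(s)-g(t)\ge\omega(s-t)$ for all $s\ge t$ in $S$.*

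A convex modulus is continuous, nondecreasing and superadditive. If $\nu$ is the nonnegative measure on $[0,\infty)$ with $\nu([0,\rho])=\omega'(\rho+)$, then
$$\omega(t)=\int(t-\rho)_+\,d\nu(\rho),\qquad\Omega(t)=\frac12\int(t-\rho)_+^2\,d\nu(\rho). \tag{7}$$
Any nondecreasing $g$ on $(a,b)$ has a supply of convex moduli. Indeed, for $0<\rho<b-a$ and $s\ge t$,
$$g(s)-g(t)\ge\Big\lfloor\frac{s-t}{\rho}\Big\rfloor m_g(\rho)\ge\frac{m_g(\rho)}{\rho}\,(s-t-\rho)_+ . \tag{8}$$

The next lemma lets us dispense with regularity assumptions.

**Lemma 3** *Let $S\subset\mathbb R$ be finite and let $g:S\to\mathbb R$ have a convex modulus $\omega$. Then the piecewise affine interpolant of $g$ has modulus $\omega$ on $\operatorname{conv}(S)$, and it extends to a locally Lipschitz function with modulus $\omega$ on $\mathbb R$.*

**Proof.** The set $\{(s,t)\in\operatorname{conv}(S)^2:s\ge t\}$ is a union of rectangles and triangles, with vertices in $S\times S$, on each of which $g(s)-g(t)$ is affine. On each piece, $g(s)-g(t)-\omega(s-t)$ is concave and nonnegative at the vertices, hence nonnegative.

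For the extension, adjoin the integers outside $\operatorname{conv}(S)$ one at a time, moving outward alternately to the right and to the left. A sufficiently large value at a new right endpoint, or a sufficiently negative one at a new left endpoint, preserves the modulus. Then interpolate. □

Our counterexamples use the following standard construction. Suppose that $r<\dim\mathcal J$, that is, $\mathcal J$ is nonassociative. For a suitably numbered Jordan frame there is then a nonzero $z$ with $z\circ c_1=z\circ c_2=z/2$, and after scaling, $z^2=c_1+c_2$ [6, Theorem IV.2.1 and Proposition IV.1.4]. The span of $c_1,c_2,z$ is a copy of $\mathcal S^2$. Rotating inside this copy gives, for each $w\in[0,1]$, a Jordan frame $\{d_j\}$ with
$$w_{12}=w_{21}=w,\qquad w_{11}=w_{22}=1-w,\qquad d_k=c_k\quad(k\ge3). \tag{9}$$
If $\lambda_k=\sigma_k$ for $k\ge3$, then $x-y$ lies in the copy of $\mathcal S^2$. It has $r-2$ zero eigenvalues, and the other two are determined by (4) with $k=1,2$.

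## 3. Moduli of Monotonicity.

The proofs in this section study the Bregman distance of the function $(\cdot-s)_+$ as $s$ varies:
$$\eta_{x,y}(s):=\operatorname{tr}(x-se)_+-\operatorname{tr}(y-se)_+-\langle E_y(s),x-y\rangle .$$
For matrices this is Koplienko's spectral shift function [10]. By (5),
$$\eta_{x,y}(s)=\sum_{i,j}w_{ij}\,|\lambda_i-s|\;\mathbf 1\big[\min\{\lambda_i,\sigma_j\}\le s<\max\{\lambda_i,\sigma_j\}\big]. \tag{10}$$
So $\eta_{x,y}$ is nonnegative, has finitely many affine pieces, and vanishes outside the convex hull of the eigenvalues of $x$ and $y$.

A modulus controls the increments of $g$ over intervals, but need not give a positive lower bound on $g'$ at any point. We therefore need to know that $\eta_{x,y}$ stays large throughout long intervals. The following lemma provides this.

**Lemma 4** *Let $x,y\in\mathcal J$ and $\rho\ge0$. There is an integrable function $\ell_\rho:\mathbb R\to\mathbb R$ such that*
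$$\eta_{x,y}(s)\ge\ell_\rho(t)\ \text{ whenever }t\le s\le t+\rho,\qquad\int_{\mathbb R}\ell_\rho(t)\,dt=\frac12\operatorname{tr}(|x-y|-\rho e)_+^2 .$$

**Proof.** Put
$$h:=x-y,\quad v_1:=(h-\rho e)_+,\quad v_2:=(-h-\rho e)_+,\quad v:=v_1-v_2,\quad z_u:=x-uv .$$
We use $\eta_{z_1,y}\ge0$, and then Lemma 1 with $\gamma=(\cdot-s)_+$:
$$\begin{aligned}\eta_{x,y}(s)&\ge\eta_{x,y}(s)-\eta_{z_1,y}(s)\\&=\operatorname{tr}(x-se)_+-\operatorname{tr}(z_1-se)_+-\langle E_y(s),v\rangle\\&=\int_0^1\langle v_1-v_2,\;E_{z_u}(s)-E_y(s)\rangle\,du .\end{aligned}$$
Now $v_1,v_2\in K$, and the idempotents are nonincreasing in $s$. Hence, for $t\le s\le t+\rho$, the last integral is at least
$$\ell_\rho(t):=\int_0^1\Big[\langle v_1,E_{z_u}(t+\rho)-E_y(t)\rangle+\langle v_2,E_y(t+\rho)-E_{z_u}(t)\rangle\Big]\,du .$$
The integrand is bounded and vanishes for large $|t|$, uniformly in $u$. By Fubini's theorem and (6),
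$$\begin{aligned}\int_{\mathbb R}\ell_\rho(t)\,dt&=\int_0^1\big[\langle v_1,h-\rho e-uv\rangle+\langle v_2,-h-\rho e+uv\rangle\big]\,du\\&=\|v_1\|^2+\|v_2\|^2-\tfrac12\|v\|^2 .\end{aligned}$$
Since $\rho\ge0$, we have $\langle v_1,v_2\rangle=0$. Thus $\|v\|^2=\|v_1\|^2+\|v_2\|^2=\operatorname{tr}(|h|-\rho e)_+^2$, which finishes the proof. □

We can now prove our main theorem.

**Theorem 5** *Let $g:(a,b)\to\mathbb R$ be nondecreasing, with Löwner operator $G$. Let $x,y\in\mathcal J(a,b)$, and let $h_1,\dots,h_r$ be the eigenvalues of $x-y$.*

*(a) If $g$ has a convex modulus $\omega$, then $D_g(x,y)\ge\sum_k\Omega(|h_k|)$.*

*(b) If $g$ has a convex modulus $\omega$, then*
$$\langle x-y,G(x)-G(y)\rangle\ge2\sum_{k=1}^r\Omega(|h_k|).$$

*(c) For every $\tau\in(0,1)$,*
$$\langle x-y,G(x)-G(y)\rangle\ge\frac{(1-\tau)^2}{\tau}\sum_{k=1}^r|h_k|\,m_g(\tau|h_k|).$$

**Proof.** Part (a): Let $A$ be the convex hull of the eigenvalues of $x$ and $y$. Take partitions of $A$ that contain all these eigenvalues and have mesh tending to zero. By Lemma 3, the corresponding interpolants of $g$ have modulus $\omega$. They agree with $g$ at the eigenvalues. Their integrals between two eigenvalues are trapezoidal sums of the monotone function $g$, so they converge to the integrals of $g$. By (5), we may therefore assume that $g$ is continuous and piecewise affine on $A$.

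Integration by parts gives $\int_\sigma^\lambda(g(s)-g(\sigma))\,ds=\int_\sigma^\lambda(\lambda-s)g'(s)\,ds$. So (5) and (10) yield
$$D_g(x,y)=\int_A\eta_{x,y}(s)\,g'(s)\,ds .$$
For $\beta>0$, let $\mathcal I_\beta$ be the family of connected components of $\{s:\eta_{x,y}(s)>\beta\}$. It consists of finitely many intervals in $A$. Since $g'\ge0$, Tonelli's theorem and (7) give
$$\begin{aligned}D_g(x,y)&=\int_0^\infty\sum_{I\in\mathcal I_\beta}\int_Ig'(s)\,ds\,d\beta\\&\ge\int_0^\infty\sum_{I\in\mathcal I_\beta}\omega(|I|)\,d\beta=\int\Big[\int_0^\infty\sum_{I\in\mathcal I_\beta}(|I|-\rho)_+\,d\beta\Big]d\nu(\rho).\end{aligned} \tag{11}$$
Fix $\rho\ge0$. If $\ell_\rho(t)>\beta$, then by Lemma 4 the whole interval $[t,t+\rho]$ lies in one $I\in\mathcal I_\beta$. The set of $t$ with $[t,t+\rho]\subseteq I$ has measure $(|I|-\rho)_+$. Hence the bracket in (11) is at least
$$\int_0^\infty\operatorname{meas}\{t:\ell_\rho(t)>\beta\}\,d\beta=\int_{\mathbb R}(\ell_\rho)_+\ge\int_{\mathbb R}\ell_\rho=\frac12\sum_k(|h_k|-\rho)_+^2 .$$
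Integrating against $\nu$ and using (7) proves Part (a).

Part (b): Apply Part (a) to both terms of
$$\langle x-y,G(x)-G(y)\rangle=D_g(x,y)+D_g(y,x).$$

Part (c): We may assume $x\ne y$. For each $k$ with $h_k\neq0$ put $\rho_k:=\tau|h_k|$. Then $0<\rho_k<b-a$, because $x,y\in\mathcal J(a,b)$. By (8), $g$ has the convex modulus
$$\omega(t):=\max_{k:\,h_k\ne0}\frac{m_g(\rho_k)}{\rho_k}(t-\rho_k)_+ .$$
For each such $k$,
$$2\,\Omega(|h_k|)\ge\frac{m_g(\rho_k)}{\rho_k}(|h_k|-\rho_k)^2=\frac{(1-\tau)^2}{\tau}|h_k|\,m_g(\tau|h_k|).$$
Part (b) now gives the claim. □

Part (a) is asymptotically attained for every $\omega$ and every $\mathcal J$: take $g=\omega$ on $(0,\infty)$, fix $x$, and let $y\to0$. Parts (b) and (c) are optimal in the following sense, already for Lipschitz functions.

Let $\mathcal P$ be the set of nondecreasing Lipschitz functions on $\mathbb R$ with $g(t+1)=g(t)+1$. Each $g\in\mathcal P$ satisfies $m_g(u)\ge\lfloor u\rfloor$ and has modulus $\omega(t)=(t-1)_+$, for which $2\Omega(t)=(t-1)_+^2$.

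**Theorem 6** *(a) Let $\psi:[0,\infty)\to[0,\infty)$. The inequality*
$$\langle x-y,G(x)-G(y)\rangle\ge\operatorname{tr}\psi(|x-y|)$$
*holds for all $g\in\mathcal P$, all $n$ and all $x,y\in\mathcal S^n$ if and only if $\psi(t)\le(t-1)_+^2$ for all $t\geq 0$.*

*(b) Let $\tau>0$ and $C\ge0$. The inequality*
$$\langle x-y,G(x)-G(y)\rangle\ge C\sum_k|h_k|\,m_g(\tau|h_k|)$$
*holds for all nondecreasing $g:\mathbb R\to\mathbb R$, all $\mathcal J$ and all $x,y\in\mathcal J$ if and only if $C\le(1-\tau)_+^2/\tau$. In particular, $C=1$ is admissible if and only if $\tau\le\tau_*$.*

**Proof.** Part (a): "⇐" This is Theorem 5(b).

"⇒" Taking $x=y$ gives $\psi(0)=0$. Fix $t>0$ and $0<\alpha<\min\{t,1\}$, and choose $n$ so that $\delta:=\alpha+(t-\alpha)/n<1$. Let $h\in\mathcal S^n$ have diagonal entries $\delta$ and off-diagonal entries $(t-\alpha)/n$. Its eigenvalues are $t,\alpha,\dots,\alpha$. Choose $g\in\mathcal P$ vanishing on $[0,(1+\delta)/2]$. For a positive integer $N$, put
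$$y:=N\operatorname{diag}(1,2,\dots,n),\qquad x:=y+h .$$
First-order perturbation of the simple eigenvalues of $y/N$ shows that the eigenvalues of $x$ are $kN+\delta+O(1/N)$, $k=1,\dots,n$. For large $N$, the function $g$ takes the value $kN$ at the $k$th of them. Thus $G(x)=x-\delta e+O(1/N)$, while $G(y)=y$. Since $\psi\ge0$,
$$\psi(t)\le\operatorname{tr}\psi(h)\le\lim_{N\to\infty}\langle h,G(x)-G(y)\rangle=\langle h,h-\delta e\rangle=\Big(1-\frac1n\Big)(t-\alpha)^2\le(t-\alpha)^2 .$$
Now let $\alpha\uparrow\min\{t,1\}$.

Part (b): "⇐" For $\tau<1$ this is Theorem 5(c). For $\tau\ge1$ we have $C=0$, and Theorem 5(b) with $\omega=0$ applies.

"⇒" Part (a) applies to $\psi(t)=Ct\lfloor\tau t\rfloor$. At $t=1/\tau$ it gives $C/\tau\le(1/\tau-1)_+^2$, as required.

Finally, $\tau_*$ is the root of $(1-\tau)^2=\tau$ in $(0,1)$. □

**Example 7** *(i) For $g(t)=t-\sin t$ we have $m_g(u)=u-2|\sin(u/2)|$. So in every $\mathcal J$,*
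$$\langle x-y,G(x)-G(y)\rangle\ge\sum_k|h_k|\Big(\tau_*|h_k|-2\big|\sin(\tau_*h_k/2)\big|\Big).$$

*(ii) The function $\lfloor t\rfloor$ is neither continuous nor strictly increasing. Still,*
$$\langle x-y,\lfloor x\rfloor-\lfloor y\rfloor\rangle\ge\sum_k(|h_k|-1)_+^2 .$$

Let us see how Theorem 5 contains [9, Theorem 9]. The implications from $G$ to $g$ follow by taking $x$ and $y$ to be multiples of $e$. In the other direction, monotonicity and strong monotonicity with modulus $\mu$ are the cases $\omega=0$ and $\omega(t)=\mu t$ of Part (b). If $g$ is strictly increasing, restrict it to an open interval that contains the eigenvalues of $x$ and $y$ and has compact closure in $(a,b)$. There $m_g(u)>0$ for $u>0$, since each subinterval of length $u$ contains a cell of a fixed finite partition of mesh at most $u/2$. Part (c) then gives strict monotonicity.

## 4. Spectral Operators and Transfer without Loss.

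Let $M\subseteq\mathbb R^r$ be invariant under permutations of coordinates, and let $f:M\to\mathbb R^r$ commute with these permutations. The *spectral operator* of $f$ (see [4, 16]) is
$$F\Big(\sum_i\lambda_ic_i\Big):=\sum_if_i(\lambda)c_i,\qquad\lambda\in M .$$
It is well defined because $\lambda_i=\lambda_j$ implies $f_i(\lambda)=f_j(\lambda)$. We say that $f$ *has modulus* $\omega$ if
$$\langle u-v,f(u)-f(v)\rangle\ge\sum_i\phi_\omega(u_i-v_i)\qquad\text{for all }u,v\in M. \tag{12}$$
If $g$ has modulus $\omega$ on $(a,b)$, then so does $f(u)=(g(u_1),\dots,g(u_r))$ on $(a,b)^r$, and $F=G$.

We need two trace inequalities. For matrices, Part (b) below is due to Kumar and Meka [12, Theorem 9], and the reduction to truncated cubes also appears in their proof. We claim no novelty for it, and include a proof because we need it in all Euclidean Jordan algebras.

**Lemma 8** *Let $x,y\in\mathcal J$.*

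*(a) $\operatorname{tr}(x-y)_+^2\le4\sum_{i,j}w_{ij}(\lambda_i-\sigma_j)_+^2$.*

*(b) If $\psi\in C^2(\mathbb R)$ and $\psi''$ is convex, then $\operatorname{tr}\psi(x-y)\le\sum_{i,j}w_{ij}\psi(\lambda_i-\sigma_j)$.*

**Proof.** Part (a): For idempotents $E$ and $E'$,
$$2E\circ(e-E')-(E-E')=(E-E')^2\in K .$$
Take $E=E_x(t)$ and $E'=E_y(t)$ and integrate over $t$. By (6),
$$x-y\preceq_K2\sum_{i,j}(\lambda_i-\sigma_j)_+\,c_i\circ d_j. \tag{13}$$
Put $v:=(x-y)_+$ and $q_{ij}:=\langle c_i,Q(v)d_j\rangle\ge 0$, so that $\sum_{i,j}q_{ij}=\|v\|^2$. For all real $t$,
$$0\le\langle c_i,Q(v+te)d_j\rangle=q_{ij}+2t\langle v,c_i\circ d_j\rangle+t^2w_{ij}.$$
Hence $\langle v,c_i\circ d_j\rangle^2\le q_{ij}w_{ij}$. Pairing (13) with $v$ and applying the Cauchy–Schwarz inequality, we obtain
$$\|v\|^2=\langle v,x-y\rangle\le2\|v\|\Big(\sum_{i,j}w_{ij}(\lambda_i-\sigma_j)_+^2\Big)^{1/2},$$
which is the claim.

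Part (b): On a compact interval, interpolate $\psi''$ piecewise affinely and integrate twice. This writes $\psi$ as a uniform limit of functions, each of which is a cubic polynomial plus a nonnegative combination of terms $(t-\rho)_+^3$. Cubic polynomials give equality by (4). After replacing $x$ by $x-\rho e$, it remains to treat $\psi(t)=t_+^3$.

Let $X(t):=(x-te)_+$, $Y(t):=(y-te)_+$, $\xi(t):=X(t)-Y(t)$ and $P(t):=e-E_y(t)$. The path $\xi$ is continuous and piecewise affine. It equals $x-y$ for very negative $t$ and $0$ for large $t$, and its derivative is $E_y(t)-E_x(t)$ away from the eigenvalues. Applying Lemma 1 on each piece gives
$$\operatorname{tr}(x-y)_+^3=3\int_{\mathbb R}\langle\xi_+^2,E_x-E_y\rangle\,dt\le3\int_{\mathbb R}\langle\xi_+^2,P\rangle\,dt\le3\int_{\mathbb R}\langle\xi^2,P\rangle\,dt .$$
Since $Y\circ P=0$, associativity of the inner product yields
$$\langle\xi^2,P\rangle=\langle X^2,P\rangle=\sum_{i,j}w_{ij}(\lambda_i-t)_+^2\,\mathbf 1[\sigma_j\le t].$$
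The integral of the right side is $\frac13\sum_{i,j}w_{ij}(\lambda_i-\sigma_j)_+^3$. □

The next theorem is a quantitative counterpart of the result of Hill [8] and Voss et al. [16].

**Theorem 9** *Let $\omega$ be a convex modulus.*

*(a) If $f$ has modulus $\omega$, then for all $x,y$ in the domain of $F$,*
$$\langle x-y,F(x)-F(y)\rangle\ge\tfrac12\operatorname{tr}\Omega(|x-y|).$$

*(b) Suppose that $r<\dim\mathcal J$. The inequality*
$$\langle x-y,F(x)-F(y)\rangle\ge\operatorname{tr}\phi_\omega(x-y) \tag{14}$$
*holds for all permutation invariant $M$, all $f$ on $M$ with modulus $\omega$, and all $x,y$ in the domain of $F$ if and only if $\phi_\omega\in C^2(\mathbb R)$ and $\phi_\omega''$ is convex. The "if" part holds in every $\mathcal J$.*

**Proof.** Write $\phi=\phi_\omega$. By (3),
$$\langle x-y,F(x)-F(y)\rangle=\sum_{i,j}w_{ij}(\lambda_i-\sigma_j)\big(f_i(\lambda)-f_j(\sigma)\big)\ge\sum_{i,j}w_{ij}\,\phi(\lambda_i-\sigma_j). \tag{15}$$
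Indeed, the inequality is linear in $(w_{ij})$ and holds for permutation matrices by (12). By Birkhoff's theorem [1], every doubly stochastic matrix is a convex combination of permutation matrices. Doubly stochastic matrices also enter the qualitative theory in [16].

Part (a): By (7), $\phi(t)\ge\int(|t|-\rho)_+^2\,d\nu(\rho)$. For $\rho\ge0$, apply Lemma 8(a) to the pairs $(x-\rho e,y)$ and $(y-\rho e,x)$ and add. This gives
$$\sum_{i,j}w_{ij}(|\lambda_i-\sigma_j|-\rho)_+^2\ge\tfrac14\operatorname{tr}(|x-y|-\rho e)_+^2 .$$
Integrate against $\nu$ and use (7) and (15).

Part (b): "⇐" Combine (15) with Lemma 8(b).

"⇒" Fix $0<2s\le t$ and define $\alpha$ by
$$8s\alpha=\phi(t+2s)+\phi(t-2s)-2\phi(t).$$
Convexity and superadditivity of $\omega$ give
$$8s\alpha\ge2s\big[\omega(t+2s)-\omega(t-2s)\big]\ge2s\,\omega(4s)\ge2\phi(2s). \tag{16}$$
Fix $N>t+s$. Let $M$ consist of all permutations of the vectors $\lambda$ and $\sigma$ below, and define $f$ on $M$ equivariantly by
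$$\begin{aligned}\lambda&=(t+s,\,t-s,\,N,\dots,N),&f(\lambda)&=(\omega(t)+\alpha,\ \omega(t)-\alpha,\ T,\dots,T),\\ \sigma&=(s,\,-s,\,N,\dots,N),&f(\sigma)&=(\alpha,\,-\alpha,\ T,\dots,T).\end{aligned}$$

We check (12) for large $T$. If $u$ and $v$ have their entries $N$ in different positions, the left side tends to $+\infty$ with $T$, while the right side is fixed. Otherwise only the two remaining coordinates matter. For distinct $u,v$ in the same orbit, (12) is (16). For $u,v$ in different orbits, the left side is $2\phi(t)$ or $2\phi(t)+8s\alpha$, according to the order of these coordinates, and (12) is an equality in both cases. So $f$ has modulus $\omega$.

Now use the frames (9) with $w=1/4$. By (4), the nonzero eigenvalues of $x-y$ are $t\pm s$. By the identity in (15), inequality (14) reads
$$\tfrac32\phi(t)+\tfrac14\big[\phi(t+2s)+\phi(t-2s)\big]\ge\phi(t+s)+\phi(t-s).$$
Thus all fourth differences of the continuous function $\phi$ on $(0,\infty)$ are nonnegative. Integrating against a nonnegative test function, dividing by $s^4$ and letting $s\to0$ shows that $\phi^{(4)}\ge0$ in the sense of distributions. Hence $\phi\in C^2(0,\infty)$ and $\phi''$ is convex there; compare [2].

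It remains to examine the origin. Let $\mu:=\omega'(0+)$. On $[0,\infty)$, the function $\phi(t)-\mu t^2=t(\omega(t)-\mu t)$ is convex, being a product of nonnegative nondecreasing convex functions. So $\phi''\ge2\mu$ on $(0,\infty)$, and by convexity $\phi''(0+)$ exists in $[2\mu,\infty]$. Since $\phi(0)=\phi'(0+)=0$ and $\phi(t)/t^2\to\mu$, l'Hôpital's rule gives $\phi''(0+)=2\mu$. Therefore the even function $\phi$ belongs to $C^2(\mathbb R)$, and $\phi''$ is convex and nondecreasing on $[0,\infty)$. It is thus convex on $\mathbb R$. □

The counterexample just given need not come from a scalar function with modulus $\omega$. For power moduli, however, a loss already occurs for Löwner operators.

**Theorem 10** *For $p\ge2$, let $\kappa_p(\mathcal J)$ be the largest $\kappa$ such that*
$$\langle x-y,G(x)-G(y)\rangle\ge\kappa\mu\|x-y\|_p^p$$
*whenever $\mu>0$, $g$ has modulus $\mu t^{p-1}$ on an interval $(a,b)$, and $x,y\in\mathcal J(a,b)$.*

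*(a) If $p=2$ or $p\ge3$, then $\kappa_p(\mathcal J)=1$.*

*(b) If $2<p<3$, then $\kappa_p(\mathcal J)\ge2/p$. If also $r<\dim\mathcal J$, then $\kappa_p(\mathcal J)<1$, even when only locally Lipschitz functions on $\mathbb R$ are admitted.*

**Proof.** By scaling we may take $\mu=1$.

Part (a): The function $|t|^p$ has a convex second derivative, so Theorem 9(b) gives $\kappa_p(\mathcal J)\ge1$. By Lemma 3 there is an admissible $g$ with $g(0)=0$ and $g(1)=1$. Then $x=e$, $y=0$ gives equality.

Part (b): The lower bound is Theorem 5(b). For the upper bound, let $\varepsilon>0$ and $B:=(2+\varepsilon)^{p-1}$, and put
$$g(0)=0,\qquad g(1)=1,\qquad g(1+\varepsilon)=B-1,\qquad g(2+\varepsilon)=B .$$
By superadditivity, $B-1\ge(1+\varepsilon)^{p-1}$ and $B-2\ge\varepsilon^{p-1}$. So $g$ has modulus $t^{p-1}$ on these four points, and Lemma 3 extends it to $\mathbb R$.

Use the frames (9) with $w=1/2$, and take $\lambda=(1,2+\varepsilon,0,\dots,0)$ and $\sigma=(0,1+\varepsilon,0,\dots,0)$. By (3),
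$$\langle x-y,G(x)-G(y)\rangle=\tfrac12\big[2+(2+\varepsilon)^p+\varepsilon(B-2)\big]\longrightarrow1+2^{p-1}\qquad(\varepsilon\to0).$$
By (4), the two nontrivial eigenvalues of $x-y$ tend to $1\pm1/\sqrt2$. Hence $\|x-y\|_p^p\to\chi(1/2)$, where
$$\chi(u):=(1+\sqrt u)^p+(1-\sqrt u)^p=2\sum_{k\ge0}\binom p{2k}u^k,\qquad0\le u\le1 .$$
For $2<p<3$ we have $\binom p{2k}<0$ for all $k\ge2$, so $\chi$ is strictly concave. Therefore
$$\chi(1/2)>\tfrac12\big(\chi(0)+\chi(1)\big)=1+2^{p-1},$$
and $\kappa_p(\mathcal J)\le(1+2^{p-1})/\chi(1/2)<1$. □

Two remarks complete this section.

(i) Ricard's inequality [15] has constant one for the particular function $t^{p-1}$ on positive matrices, for every $p\ge2$. Theorem 10(b) shows that for $2<p<3$ this does not extend to all functions with the same modulus.

(ii) We have not determined $\kappa_p(\mathcal J)$ for $2<p<3$, and we do not claim that the constant $1/2$ in Theorem 9(a) is optimal.

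## 5. Application: Growth of Mangasarian C-functions.

Let $\theta:\mathbb R\to\mathbb R$ be nondecreasing with $\theta(0)=0$, and let $\Theta$ be its Löwner operator. Put
$$\Phi_M(x,y):=\Theta(|x-y|)-\Theta(x)-\Theta(y),\qquad R(x,y):=x-(x-y)_+ .$$
The natural residual $R$ vanishes exactly when $x\in K$, $y\in K$ and $\langle x,y\rangle=0$ [9, Proposition 17]. If $\Theta$ is strictly monotone, then $\Phi_M$ has the same zeros, that is, it is a C-function [9, Theorem 18]. Our estimates bound $\Phi_M$ from below in terms of $R$, with constants that do not depend on the rank. The bound in Part (a) below is positive for all $R\neq0$ when $\theta$ is uniformly increasing, meaning that $m_\theta(u)>0$ for all $u>0$.

**Theorem 11** *Let $\theta:\mathbb R\to\mathbb R$ be nondecreasing with $\theta(0)=0$. Let $x,y\in\mathcal J$, and let $\zeta_1,\dots,\zeta_r$ be the eigenvalues of $R=R(x,y)$.*

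*(a) We have*
$$-\langle R,\Phi_M(x,y)\rangle\ge2\sum_k|\zeta_k|\,m_\theta(\tau_*|\zeta_k|).$$

*(b) Suppose that $\theta$ has modulus $\mu t^{p-1}$ with $\mu>0$ and $p\ge2$, and let $q=p/(p-1)$. Then*
$$\|\Phi_M(x,y)\|_q\ge\begin{cases}2\mu\,\|R\|_p^{p-1}&\text{if }p=2\text{ or }p\ge3,\\[2pt] (4\mu/p)\,\|R\|_p^{p-1}&\text{if }2<p<3.\end{cases}$$
*In the first case, the constant is the best possible over all such $\theta$.*

**Proof.** Put $x':=(x-y)_+$ and $y':=(y-x)_+$. Then $R=x-x'=y-y'$. Since $\theta(0)=0$, the spectral decomposition of $x-y$ gives $\Theta(|x-y|)=\Theta(x')+\Theta(y')$. Hence
$$-\langle R,\Phi_M(x,y)\rangle=\langle x-x',\Theta(x)-\Theta(x')\rangle+\langle y-y',\Theta(y)-\Theta(y')\rangle. \tag{17}$$

Part (a): Apply Theorem 5(c) with $\tau=\tau_*$ to both terms of (17).

Part (b): By Theorem 10, the right side of (17) is at least $2\kappa_p(\mathcal J)\mu\|R\|_p^p$. The left side is at most $\|R\|_p\|\Phi_M(x,y)\|_q$. This is the scalar Hölder inequality with weights $w_{ij}$, since the inner product of any two elements has the form $\sum_{i,j}w_{ij}\lambda_i\sigma_j$. The two bounds follow.

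For optimality, Lemma 3 provides an admissible $\theta$ with $\theta(0)=0$ and $\theta(1)=\mu$. For $x=y=e$ we get $R=e$ and $\Phi_M(x,y)=-2\mu e$, so $\|\Phi_M(x,y)\|_q=2\mu\|R\|_p^{p-1}$. □

The functions $t^3$ and $t|t|$ have moduli $t^3/4$ and $t^2/2$, respectively. So the two differentiable C-functions singled out in [9] satisfy, in every Euclidean Jordan algebra,
$$\big\||x-y|^3-x^3-y^3\big\|_{4/3}\ge\tfrac12\|R(x,y)\|_4^3$$
and
$$\big\|(x-y)^2-x\circ|x|-y\circ|y|\big\|_{3/2}\ge\|R(x,y)\|_3^2 .$$
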